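# Near-exact optimization for grid Markov random fields with monotone doubling priors and unimodal data terms

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a deterministic polynomial-time approximation scheme for Markov Random Fields on the $n\times n$ pixel grid with integer labels of fixed dimension. The prior must be within a constant factor of a nondecreasing doubling function of the label distance. The data terms must be nonnegative and unimodal up to a constant factor. Neither convexity nor a linear order of the labels is needed. In particular, the weak membrane energy of a gray-level or color image can be minimized to within a factor $1+\varepsilon$, in polynomial time whose exponent is independent of the truncation level and the number of labels.

Unimodality cannot be dropped. For labels of dimension at least two, the quadratic prior, and arbitrary data terms, a ratio of $n^{1-\delta}$ is NP-hard. Any fixed ratio above 1 can then be reached in time $2^{O(\sqrt n)}$, up to a polynomial factor, and this exponent is optimal under Gap-ETH.

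## 1 Introduction

Two kinds of linear order make a Markov Random Field (MRF) exactly solvable. When the sites are ordered along a chain, dynamic programming applies. When the labels are ordered and the prior is convex in their difference, Ishikawa[12] showed that one minimum cut suffices. That paper ends by naming two limitations: the prior must be convex, and the labels must be ordered, which excludes color restoration. Here we remove both on the pixel grid, for the unimodal data terms typical of restoration, at the price of an arbitrarily small relative error.

Non-convex priors are wanted because they preserve edges. The standard example is the truncated quadratic $\min(\|x-y\|^2,\kappa)$. It is the weak membrane of Blake and Zisserman[4], a relative of the line process of Geman and Geman[11] and a discrete form of the functional of Mumford and Shah[21]. Boykov, Veksler, and Zabih[5] obtain ratio 2 for the Potts prior, and Kleinberg and Tardos[14] treat general metrics. For the truncated quadratic with scalar labels, Chekuri, Khanna, Naor, and Zosin[6] obtain ratio $O(\sqrt\kappa)$. These bounds hold on all graphs.

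For planar graphs, the scheme of Fox-Epstein, Levin, and Meierfrankenfeld[10] maximizes a nonnegative score, which gives only an additive bound on the energy. Embeddings into low treewidth, such as that of Le[15], approximately preserve distances and so suit priors that obey the triangle inequality. We know of no earlier approximation scheme for the weak membrane with $\kappa$ and the number of labels in the input.

Our main result, Theorem 1, is such a scheme. With $k$ labels it runs in time $(nk)^{O(1/\varepsilon)}$. It covers every monotone doubling prior, edge weights of bounded ratio, and unimodal data terms.

Ishikawa's theorem allows arbitrary data terms, and we also settle what that generality costs for vector labels and the convex prior $\|x-y\|_p^p$, $p>1$. For $\varepsilon\ge1/n$, ratio $1+\varepsilon$ can be reached in time exponential in $(n^{p-1}/\varepsilon)^{1/p}$ (Theorem 2). Under Gap-ETH this exponent is optimal when $\varepsilon$ is proportional to $n^\beta$ with $-1\le\beta<p-1$ (Theorem 3). Earlier hardness results concern exact image matching (Keysers and Unger[13]) or unrestricted pairwise terms (Li, Shekhovtsov, and Huber[17]). Li and Anantharam[16] found a related gap between scalar and vector labels for couplings of distributions.

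Several ideas are borrowed. Dynamic programming over a dissection follows Arora[1] and Mitchell[20]. Joining two configurations across a strip of small energy is De Giorgi's slicing argument (see Dal Maso[7]). Our codes descend from the adaptive approximation of Birman and Solomjak[3], and their lengths telescope as in Fakcharoenphol, Rao, and Talwar[9]. The reduction uses a grid tiling in the manner of Marx[19].

Section 2 defines the class of problems. Section 3 describes the scheme and proves it correct, and Section 4 treats arbitrary data terms.

## 2 Markov Random Fields

Let $V=\{1,\dots,n\}^2$ be the four-connected grid and $L=\{0,\dots,R-1\}^d$ the label set, with $n,R\ge2$ and $k=R^d$. We write $|\cdot|$ for the maximum norm, on both pixels and labels. A configuration $X\in L^V$ has energy

$$E(X)=\sum_{uv}g_{uv}(X_u,X_v)+\sum_v h(v,X_v), \tag{1}$$

where $uv$ runs over the edges. The summands, which we call *terms*, are tables of nonnegative rational numbers. A term *touches* a set if it involves a pixel of the set. Running times omit a polynomial factor in the bit length of the entries, and logarithms are to base 2.

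**Definition.** *Let $K\ge2$. The prior is $K$-regular if we are given a nondecreasing function $G$ on the nonnegative integers, with $G(0)=0<G(1)$ and $G(2t)\le KG(t)$, such that*

$$G(|x-y|)\le g_{uv}(x,y)\le K\,G(|x-y|).$$

*The data term is $K$-unimodal if $h(v,z)\le K\,(h(v,x)+h(v,y))$ whenever every coordinate of $z$ lies between the corresponding coordinates of $x$ and $y$.*

Regular priors include $t^p$, $\min(t^2,\kappa)$, $t^2/(\kappa+t^2)$ and $\log(1+t^2/\kappa)$, where $t$ is the Euclidean distance between the labels. In these examples $K$ does not depend on $\kappa$.

Unimodal data terms include $\lambda_v\psi(\|x-o_v\|_2)$, where $o_v$ is the observed color and $\psi\ge0$ is nondecreasing and doubling. The weights $\lambda_v\ge0$ are arbitrary, so robust noise models and missing pixels are allowed. For $d=1$, every nonnegative quasi-convex function qualifies. For $d\ge2$ the condition is coordinatewise and excludes some convex functions, such as $(x_1-x_2)^2$.

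We scale the energy so that $G(1)=1$. The letter $C$ and the $O$-notation stand for constants depending only on $K$ and $d$, or on $p$ and $d$ in Section 4. Doubling gives

$$G(a+b)\le K\max(G(a),G(b)),\qquad G(Nt)\le KN^{\log K}G(t)$$

for integers $N\ge1$. Also, if a label $z$ lies in the bounding box of a set $S\subset L$, then

$$h(v,z)\le C\sum_{y\in S}h(v,y). \tag{2}$$

Indeed, for each coordinate there is a label between two members of $S$ that agrees with $z$ in that coordinate. Another $d-1$ applications of unimodality assemble $z$ from these labels.

## 3 Solving MRF by Dissection and Pasting

The plan is to build a dictionary of labeled line segments such that

1. the dictionary has polynomial size, and
2. some nearly optimal configuration can be cut up entirely into its entries.

The entries are assembled from approximate solutions of smaller problems, which the same method computes.

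### 3.1 Dissection and Dynamic Programming

A *segment* is a set of consecutive pixels in a row or column. To *dissect* a rectangle, we remove one of its rows or columns and dissect the remaining nonempty rectangles, of which there are at most two. This partitions the rectangle into segments. A *dictionary* $\mathcal F$ is a set of labeled segments. A configuration *conforms* to $\mathcal F$ if, for some dissection, all its labeled segments belong to $\mathcal F$.

**Lemma 1.** *A conforming configuration of least energy can be found in time $(nk|\mathcal F|)^{O(1)}$.*

*Proof.* Each side of a rectangle in a dissection lies along the border or along a single earlier segment. Take as a state a rectangle together with at most four entries labeling its outside neighbors. Its value is the least sum of the terms touching the rectangle, over conforming labelings of the rectangle. To compute it, try every entry that labels a full row or column, and add the values of the resulting states and the remaining terms. □

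We write $W\ge H$ for the side lengths of a rectangle $Q$. We describe the case where $W$ is the width; otherwise rows and columns exchange roles. A column is *central* if it leaves at most $3W/4$ columns on each side. There are at least $W/2$ central columns. When all cuts are central, the following holds.

> **Shrinking property.** Along the chain of rectangles containing a given pixel, $W$ never increases, and every two steps reduce it to at most $3/4$ of its value.

Thus the chain has $O(\log n)$ members, and the sum of $1/W$ over those with $W>A$ is at most $8/A$.

### 3.2 Transition Costs

The cost of changing a label by $\delta$ in $r$ steps is

$$T_r(\delta)=\min\Big\{\sum_{s=1}^rG(\delta_s):\ \delta_s\in\mathbf Z_{\ge0},\ \sum_s\delta_s=\delta\Big\}.$$

For the weak membrane, this chooses between a ramp and a jump. The function is nondecreasing in $\delta$, nonincreasing in $r$, and computable by dynamic programming. Concatenating sequences of steps and merging steps in pairs gives

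$$T_r(\delta)\le KT_{2r}(\delta),\qquad T_r(\delta+\delta')\le K\,(T_r(\delta)+T_r(\delta')). \tag{3}$$

If a path of at most $r$ edges joins $u$ to $v$, then $T_r(|X_u-X_v|)$ is at most the sum of the prior terms on the path.

For $j\ge0$, define $\pi_r(j)\in\{1,\dots,R\}$ by requiring, for integers $0\le\delta<R$,

$$\delta<\pi_r(j)\iff T_r(\delta)<2^j.$$

Note that $\pi_r(0)=1$. Let $J=O(\log nk)$ satisfy $2^J>nKG(R)$, and put

$$b_j=\log\frac{3\pi_1(j+1)}{\pi_1(j)}\ge1,\qquad \Lambda=\sum_{j<J}b_j\le2J+\log R=O(\log nk).$$

**Lemma 2.** *We have $\pi_{r'}(j)\le\lceil r'/r\rceil\,\pi_r(j)$ and $\pi_r(j+1)\le2^{b_j}\pi_r(j)$.*

*Proof.* Write $\pi_{r'}(j)-1$ as a sum of $r'$ steps of total cost below $2^j$. Any group of at most $r$ of them has sum below $\pi_r(j)$, which gives the first inequality.

For the second, write $\pi_r(j+1)-1$ as a sum of $r$ steps of total cost below $2^{j+1}$. Split them into the longest prefix of cost below $2^j$, the next step if there is one, and the rest. The rest also costs less than $2^j$. Hence $\pi_r(j+1)\le2\pi_r(j)+\pi_1(j+1)$, and $\pi_1(j)\le\pi_r(j)$ finishes the proof. □

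The next lemma replaces linear interpolation, which can be far too expensive for a non-convex prior.

**Lemma 3.** *For each $r$ one can compute in time $(rR)^{O(1)}$ an integer function $f_r(\delta,s)$, for $|\delta|<R$ and $0\le s\le r$, such that*

$$f_r(0,s)=f_r(\delta,0)=0,\qquad f_r(\delta,r)=\delta,\qquad f_r(\delta+1,s)-f_r(\delta,s)\in\{0,1\}.$$

*Moreover, for $0\le\delta<R$, the numbers $\xi_r(\delta,s)=\max_{|\delta'|\le\delta}|f_r(\delta',s)-f_r(\delta',s-1)|$ satisfy*

$$\sum_{s=1}^rG(\xi_r(\delta,s))\le C\,T_r(\delta). \tag{4}$$

*Proof.* For $1\le j\le J$, choose integers $0=A_j(0)\le\dots\le A_j(r)=\pi_r(j)-1$ whose increments $a_{j,s}$ satisfy $\sum_sG(a_{j,s})<2^j$. For $\delta\ge0$, let $N_j(\delta)$ count the integers $x\le\delta$ with $\pi_r(j-1)\le x<\pi_r(j)$. Put

$$f_r(\delta,s)=\sum_j\min(N_j(\delta),A_j(s)),$$

and extend this as an odd function of $\delta$. The first three properties follow from $\sum_jN_j(\delta)=\delta$ and $N_j(\delta)\le A_j(r)$.

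Inequality (4) is trivial for $\delta=0$. Otherwise let $2^{l-1}\le T_r(\delta)<2^l$. Only indices $j\le l$ contribute, so

$$\xi_r(\delta,s)\le\sum_{j\le l}a_{j,s}\le2\max_{j\le l}\,(l-j+1)^2a_{j,s}.$$

By doubling, the sum in (4) is at most $C\sum_{j\le l}(l-j+1)^{2\log K}2^j\le C2^l$. □

### 3.3 Patches

The *block* of radius $r$ with center $z$ is the square $\{v:|v-z|\le3r-2\}$. For a block $B\subset V$ and a label $a$, called the *anchor*, define

$$\Phi_{B,a}(Y)=\sum_{uv\subset B}g_{uv}(Y_u,Y_v)+\sum_{v\in B}\Big(h(v,Y_v)+\frac{T_r(|Y_v-a|)}r\Big).$$

A *patch* for $(B,a)$ is a labeling of $B$ whose value is at most twice the minimum of $\Phi_{B,a}$. We compute and store one patch for every pair $(B,a)$, in order of increasing radius. Then we solve the original problem.

All these problems are treated alike. Fix one of them, with square domain $D$ and energy $\mathcal E$. Either $D=V$ and $\mathcal E=E$, or $\mathcal E=\Phi_{D,a_0}$ for a block $D$ of radius $r_0$. In both cases, patches are already available for all radii up to one twelfth of the side of $D$.

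Given $0<\varepsilon\le1$, we will minimize $\mathcal E$ within a factor $1+\varepsilon\le2$. This sustains the induction, and errors do not accumulate from one radius to the next. Set

$$m=\lceil C_0\varepsilon^{-1}\log nk\rceil,\qquad W_0=\lceil C_0/\varepsilon\rceil,$$

where $C_0\ge24$ is a constant chosen last. The constants $C$ in the estimates below do not depend on it.

Let $Q\subset D$ be a rectangle with $W\ge H>W_0$, and let $I$ be a central column, with pixels numbered $1,\dots,H$. We cover $I$ by blocks that shrink toward its ends. Put $w=\lceil W/m\rceil\le W/12$ and

$$r(t)=\max\big\{1,\ \min\{w,\lfloor t/12\rfloor,\lfloor(H+1-t)/12\rfloor\}\big\}.$$

Start at $t_1=2$ and let $t_{i+1}=t_i+r(t_i)$ until $t_M=H-1$. Let $B_i$ be the block of radius $r_i=r(t_i)$ centered at the pixel $z_i$ numbered $t_i$. Write $U=\bigcup_iB_i$.

Then $U\subset Q$, and every pixel of $I$ is within distance $r_i$ of some $z_i$. At most $m$ steps have length $w$, and the others change the distance to the nearer end geometrically. So $M=O(m+\log n)=O(m)$.

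If $B_i$ and $B_j$ intersect or are joined by an edge, then $|t_i-t_j|\le3(r_i+r_j)$. It follows that $|r_i-r_j|\le1+(r_i+r_j)/4$, and hence $r_j\le3r_i$. Consequently each term touches $O(1)$ blocks, and their radii are comparable.

### 3.4 Pasting

Let $X$ be a configuration on $D$. Choose anchors $a_1,\dots,a_M$ and a number $\theta\in[0,1)$. Write $\Phi_i=\Phi_{B_i,a_i}$ and let $Y^i$ be the stored patch. Define

$$s_i(v)=\min\big\{r_i,\ \max\{0,\ 2r_i+\lfloor\theta r_i\rfloor-|v-z_i|\}\big\}.$$

This vanishes outside $B_i$ and equals $r_i$ within distance $r_i$ of $z_i$. Starting from $Z=X$, perform the following update on $B_i$, in each coordinate, for $i=1,\dots,M$:

$$Z_v\leftarrow Z_v+f_{r_i}(Y^i_v-Z_v,\ s_i(v)). \tag{5}$$

We call this *pasting*. It changes nothing outside $U$. At each pixel of $I$, some update overwrites the label by that of a patch. Therefore *the resulting labeling of $I$ does not depend on $X$*.

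Let $\mathcal E_U$ be the sum of the terms touching $U$. The *price* of the pasting is $\mathcal E_U(Z)$.

**Lemma 4.** *For some $\theta$, the price is at most $C\big(\mathcal E_U(X)+\sum_i\Phi_i(X)\big)$.*

*Proof.* Take $\theta$ uniformly at random. Since $\Phi_i(Y^i)\le2\Phi_i(X)$, we may also charge costs to $\sum_i\Phi_i(Y^i)$.

For $v\in U$, let $S_v$ consist of $X_v$ and the labels $Y_v^i$ with $v\in B_i$. Let $\delta_v$ be its diameter. Each update moves a coordinate toward that of a patch without passing it, so $Z_v$ stays in the bounding box of $S_v$. We have $\delta_v\le2\max_i(|X_v-a_i|+|Y^i_v-a_i|)$, the maximum being over blocks containing $v$. By (3) and the bounded overlap of the blocks,

$$\sum_i\sum_{v\in B_i}\frac{T_{r_i}(\delta_v)}{r_i}\le C\sum_i\Phi_i(X). \tag{6}$$

The values $h(v,Z_v)$ are bounded by (2). If $\mathcal E$ has an anchor $a_0$, then $r_i<r_0$, and for $v\in B_i$,

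$$\frac{T_{r_0}(|Z_v-a_0|)}{r_0}\le K\,\frac{T_{r_0}(|X_v-a_0|)}{r_0}+K\,\frac{T_{r_i}(\delta_v)}{r_i}.$$

These contributions are covered by $\mathcal E_U(X)$ and (6).

Now consider an edge $uv$ and update $i$. Name the ends so that $|u-z_i|\le|v-z_i|$. For fixed $s$, the map $(x,y)\mapsto x+f_{r_i}(y-x,s)$ is 1-Lipschitz in each argument. Hence, if $s_i(u)=s_i(v)$, the update increases $|Z_u-Z_v|$ by at most $|Y_u^i-Y_v^i|$, and not at all if the common value is zero.

Otherwise $s_i(u)=s$ and $s_i(v)=s-1$ for some $1\le s\le r_i$. Using $s$ instead of $s-1$ at $u$ causes a further increase of at most $\eta_i=\xi_{r_i}(\delta_u,s)$. Put $\eta_i=0$ in the first case. After all updates,

$$|Z_u-Z_v|\le|X_u-X_v|+\sum_{i:\,uv\subset B_i}|Y^i_u-Y^i_v|+\sum_i\eta_i.$$

Only $O(1)$ summands are nonzero. So $g_{uv}(Z_u,Z_v)$ is at most $C$ times the sum of their values under $G$.

For each $s$, the event that $s_i(u)=s$ and $s_i(v)=s-1$ determines $\lfloor\theta r_i\rfloor$. It therefore has probability at most $1/r_i$. By (4), the expectation of $G(\eta_i)$ is at most $CT_{r_i}(\delta_u)/r_i$ if $u\in B_i$, and it is zero otherwise. Summing over the edges and using (6) bounds the expected price. □

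### 3.5 Coding the Anchors

There are $k^M$ sequences of anchors, which is too many. We use only those with short descriptions.

A description assigns to each block a level $j_i\in\{0,\dots,J\}$ and an anchor $a_i\in L$ whose coordinates are multiples of $q_i=\pi_{r_i}(j_i)$. It lists $j_1$ and $a_1$. For each $i>1$ it lists $j_i-j_{i-1}$ and the vector $a_i/q_i-\lfloor a_{i-1}/q_i\rfloor$. An integer $z$ is written in a self-delimiting code of $O(\log(2+|z|))$ bits. Decoding requires only the blocks and $G$.

The following quantities are used only in the analysis. Let $\Omega$ assign a nonnegative number to each term of $\mathcal E$, at most $KG(R)$ on each edge. Write $\Omega(S)$ for the sum over the terms touching $S$. We say that $\Omega$ *dominates* $X$ if it bounds the value of every term at $X$.

Consider a full column of $D$, and let $\omega(v)$ be the sum of $\Omega$ over its edges above $v$. A *$j$-run* is a maximal interval of the column on which $\lfloor\omega(v)/2^j\rfloor$ is constant. The runs are nested, and there is a single $J$-run. Let $\ell_j(v)$ be the number of pixels in the $j$-run of $v$, except that $\ell_j(v)=\infty$ on the topmost $j$-run. Define

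$$\rho_j(v)=\sum_{l=j}^{J-1}\frac{b_l}{\ell_l(v)}.$$

This measures the bits per pixel needed to follow the labels near $v$ at level $j$. It is nonincreasing in $j$ and constant on each $j$-run, and $\rho_J=0$.

Apart from the topmost one, the number of $l$-runs is at most $2^{-l}$ times the total of $\Omega$ on the edges of the column. Exchanging the order of summation and adding over the columns, we obtain

$$\sum_{v\in D}\sum_{j}2^j\rho_j(v)\le2\Lambda\,\Omega(D). \tag{7}$$

For a given $W$, let $j(v)$ be the least $j$ with $\rho_j(v)\le m/W$, and put

$$\tau_W(v)=2^{j(v)}-1=\sum_{j:\ \rho_j(v)>m/W}2^j. \tag{8}$$

**Lemma 5.** *There is a constant $C_1$ such that, if $\Omega$ dominates $X$, then for every central column $I$ of $Q$ some description of at most $C_1m$ bits gives*

$$\sum_i\Phi_i(X)\le C\Big(\Omega(U)+w\,\Omega(I)+\sum_{v\in I}\tau_W(v)\Big).$$

*Proof.* Among the $r_i$ pixels of $I$ numbered $t_i,\dots,t_i+r_i-1$, let $v_i$ minimize $j(v)$. These windows are disjoint. Put $j_i=j(v_i)$, and obtain $a_i$ by rounding each coordinate of $X_{v_i}$ down to a multiple of $q_i$.

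*The error.* We have $T_{r_i}(|X_{v_i}-a_i|)<2^{j_i}$, and the rounding is exact if $j_i=0$. Therefore

$$\sum_ir_i\,T_{r_i}(|X_{v_i}-a_i|)\le2\sum_{v\in I}\tau_W(v).$$

Join each $v\in B_i$ to $v_i$ by moving horizontally to $I$ and then along $I$. The path has at most $8r_i$ edges. A horizontal edge lies on $O(r_i)$ of these paths, and an edge of $I$ lies on $O(r_i^2)$. By (3),

$$\frac1{r_i}\sum_{v\in B_i}T_{r_i}(|X_v-a_i|)\le C\big(\Omega(B_i)+r_i\,\Omega(B_i\cap I)+r_i\,T_{r_i}(|X_{v_i}-a_i|)\big).$$

The rest of $\Phi_i(X)$ is at most $\Omega(B_i)$. Summing over $i$ gives the stated inequality.

*The length.* For $i>1$, let $l_i$ be the least $l\ge j_i$ such that $v_{i-1}$ and $v_i$ lie in the same $l$-run. Put $\beta_i=\sum_{j_i\le j<l_i}b_j$. Since $\rho_{l_i}(v_{i-1})=\rho_{l_i}(v_i)\le m/W$, we have $j_{i-1}\le l_i$.

The path from $v_{i-1}$ to $v_i$ has at most $4r_i$ edges and costs less than $2^{l_i}$. By Lemma 2,

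$$|a_i-a_{i-1}|\le q_i+q_{i-1}+\pi_{4r_i}(l_i)\le8\pi_{r_i}(l_i)\le8\cdot2^{\beta_i}q_i.$$

So the $i$th vector takes $O(1+\beta_i)$ bits. Also $j_{i-1}-j_i\le\beta_i$, which implies $\sum_i|j_i-j_{i-1}|\le J+2\sum_i\beta_i$. The whole description thus has $O(M+\log nk+\sum_i\beta_i)$ bits.

Charge each summand $b_j$ of $\beta_i$ to the $j$-run of $v_i$. This run begins after $v_{i-1}$. Hence it is not topmost and is charged only once. It also satisfies $\rho_j\le m/W$.

For each $j$, at most one charged run extends beyond $I$, so such runs contribute at most $\Lambda$ in all. For the other runs, spread the charge evenly over their pixels. A pixel $v$ then receives at most $\rho_{j(v)}(v)\le m/W$. Since $H\le W$, we get $\sum_i\beta_i\le\Lambda+m=O(m)$. □

### 3.6 The Dictionary

The dictionary $\mathcal F$ for $D$ has two kinds of entries.

1. Every labeling of every segment of at most $W_0$ pixels.
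2. For every rectangle $Q\subset D$ with $H>W_0$, every central cut $I$, every valid description of at most $C_1m$ bits, and every $\theta$: the labeling of $I$ produced by pasting.

The vector $(\lfloor\theta r_i\rfloor)_i$ takes at most $n$ values. Thus $\mathcal F$ can be listed in time $(nk)^{O(1)}(k^{W_0}+2^{C_1m})=(nk)^{O(1/\varepsilon)}$. The algorithm applies Lemma 1 to it.

**Proposition.** *For a sufficiently large constant $C_0$, some configuration conforming to $\mathcal F$ has energy at most $(1+\varepsilon)\min\mathcal E$.*

*Proof.* Start with an optimal configuration and dissect $D$ from the top down. If the current rectangle $Q$ has $H\le W_0$, make any central cut. Otherwise choose the central cut, the description of at most $C_1m$ bits, and the $\theta$ that minimize the price of pasting into the current configuration. Paste, cut, and call the price $P(Q)$.

Pasting changes only pixels of $Q$, so earlier segments keep their labels. The final configuration therefore conforms to $\mathcal F$.

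After this process has ended, let $\Omega$ assign to each term the largest value it ever took. Then $\Omega$ dominates every intermediate configuration, including the last. Every new value of a term is counted in some price, so

$$\Omega(D)\le\min\mathcal E+\sum_QP(Q). \tag{9}$$

Each $P(Q)$ was a minimum over all choices. We may therefore bound it by Lemmas 4 and 5 with this $\Omega$, and average over the central cuts. A term touches $U$ for $O(w)$ cuts and touches $I$ for at most two. Hence

$$P(Q)\le C\Big(\frac1m+\frac1W\Big)\Omega(Q)+\frac CW\sum_{v\in Q}\tau_W(v).$$

Sum this over the rectangles with $H>W_0$. By the shrinking property, the first part contributes at most $C(m^{-1}\log n+W_0^{-1})\,\Omega(D)$.

For the second part, fix $v$ and consider the rectangles containing $v$ that are cut by a column. By (8) and the shrinking property,

$$\sum_{Q\ni v}\frac{\tau_W(v)}W\le\frac8m\sum_j2^j\rho_j(v).$$

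By (7), the sum over $v$ is at most $16\Lambda\,\Omega(D)/m$. The same bound holds for rectangles cut by a row. Altogether,

$$\sum_QP(Q)\le C\Big(\frac{\log nk}m+\frac1{W_0}\Big)\Omega(D)\le\frac\varepsilon2\,\Omega(D)$$

when $C_0$ is large. Now (9) gives $\Omega(D)\le(1+\varepsilon)\min\mathcal E$. □

There are at most $n^3k$ patch problems, followed by the original one. This establishes the main result.

**Theorem 1.** *Fix $K$ and $d$. Consider an MRF on the $n\times n$ grid with the $k$ labels $\{0,\dots,R-1\}^d$, a $K$-regular prior, and a nonnegative $K$-unimodal data term. For every $0<\varepsilon\le1$, a deterministic algorithm finds a configuration of energy at most $(1+\varepsilon)\min E$ in time $(nk)^{O(1/\varepsilon)}$.*

## 4 Arbitrary Data Terms

Fix a rational $p>1$. In this section every edge has the prior

$$g(x,y)=\sum_{c=1}^d|x_c-y_c|^p, \tag{10}$$

and $h\ge0$ is arbitrary. For $d=1$ this problem is solved exactly in [12]. For non-integer $p$, algorithms evaluate $g$ to relative error $n^{-3}$, which affects only the constants below.

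### 4.1 An Algorithm

Let $\varepsilon\ge1/n$, possibly larger than 1, and put

$$\mu=(n^{p-1}/\varepsilon)^{1/p}\ge1/\varepsilon,\qquad m=\lceil C_0\mu\rceil.$$

We cannot interpolate between labels now. Instead, a description confines each pixel of a segment to a box of labels. The corresponding dictionary entry takes the label in that box that minimizes $h$, with a fixed rule for ties.

Let $X$ be optimal. Let $\gamma_v$ be the largest $|X_u-X_v|$ over the neighbors $u$ of $v$, and put $\Gamma(S)=\sum_{v\in S}\gamma_v^p$. Then $\Gamma(V)\le2E(X)$. Dissect $V$ by choosing in each rectangle $Q$ a central cut $I$ with $\Gamma(I)\le2\Gamma(Q)/W$. For this cut, set

$$\lambda=\begin{cases}W/m&\text{if }W>m,\\(W/m)^2&\text{if }W\le m,\end{cases}\qquad \bar\gamma=(\Gamma(I)/W)^{1/p},\qquad q=1+\lfloor\lambda\bar\gamma\rfloor.$$

Split $I$ into at most $N=\min(m,W)$ pieces of at most $b=\lceil W/m\rceil$ pixels. For each piece and coordinate, take the minimum and the maximum of $X$, divide by $q$, and record the integer parts. Together with $b$ and $q$, these integers determine a box containing the labels of the piece.

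The differences of successive recorded integers have total absolute value $O(N+\sum_{v\in I}\gamma_v/q)$. This is $O(N+W/\lambda)$, because $\sum_{v\in I}\gamma_v\le W\bar\gamma$. By concavity of the logarithm, the description takes

$$O\Big(\log nk+N\log\Big(2+\frac W{\lambda N}\Big)\Big)=O(\log nk+m)$$

bits. The dictionary of all descriptions of this length has size $2^{O(m)}(nk)^{O(1)}$.

Let $Y$ be the conforming configuration given by these boxes, and put $\Delta_v=|Y_v-X_v|$. Its data term is no larger than that of $X$. The number $\Delta_v$ is at most $2\lambda\bar\gamma$ plus the diameter of the labels of the piece. That diameter vanishes if $b=1$. Otherwise its $p$th power is at most $b^{p-1}\Gamma(\text{piece})$, and $b\le2\lambda$. Hence $\sum_{v\in I}\Delta_v^p\le C\lambda^p\Gamma(I)$.

Using $(a+t)^p-a^p\le C(ta^{p-1}+t^p)$ and Hölder's inequality, we obtain

$$E(Y)-E(X)\le C\sum_v(\Delta_v\gamma_v^{p-1}+\Delta_v^p)\le C\sum_Q\frac{\lambda+\lambda^p}W\,\Gamma(Q).$$

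The coefficient $(\lambda+\lambda^p)/W$ is at most $2W/m^2$ if $W\le m$, and at most $2W^{p-1}/m^p$ otherwise. By the shrinking property, the right side is at most $C(1/m+n^{p-1}/m^p)\Gamma(V)$. This is at most $\varepsilon E(X)$ for large $C_0$, so Lemma 1 gives the following.

**Theorem 2.** *Fix $d$ and a rational $p>1$. On the $n\times n$ grid with prior (10) and arbitrary nonnegative data terms, ratio $1+\varepsilon$ can be achieved for every $\varepsilon\ge1/n$ in time*

$$2^{O((n^{p-1}/\varepsilon)^{1/p})}(nk)^{O(1)}.$$

*In particular, ratio $1+n^{p-1}$ is achievable in polynomial time.*

### 4.2 A Matching Lower Bound

We reduce from the following gap problem. A 3-CNF formula has at most $N$ variables and at most $N$ clauses, and each variable occurs at most $\Delta$ times. We must distinguish satisfiable formulas from those in which every assignment violates at least $\alpha N$ clauses.

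For suitable constants $\Delta$ and $\alpha>0$, this problem is NP-hard [2, 22]. The Gap Exponential Time Hypothesis (Gap-ETH) [8, 18], combined with the linear-size occurrence reduction of [22], states that for suitable constants it cannot be solved in time $2^{o(N)}$.

*Tiles.* Take an $N\times N$ array of cells, with a row for each variable and a column for each clause. Extra rows and columns are dummies. A *tile* is a pair of bits $(a,b)$, numbered $t=2a+b$. It shows $a$ on its left and right sides and $b$ on its top. On its bottom it shows 1 exactly when $b=1$, or the value $a$ of the row's variable satisfies the column's clause. In the first row we allow only $b=0$. In the last row of a clause column we allow only tiles with bottom bit 1.

A satisfying assignment gives a tiling in which all facing sides agree. Conversely, given any tiling, read an assignment from the first column. A violated clause has a disagreement in its column or in the row of one of its variables. So in the negative case every tiling has at least $\alpha N/\Delta$ disagreements.

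*Pixels.* Let $\sigma\ge4$ be an integer. Make each cell a square of pixels with local coordinates in $[0,15\sigma)^2$, so that $n=15\sigma N$. Its *core* is $[3\sigma,12\sigma)^2$. A cell is joined to its right neighbor by the *bar* $[11\sigma,19\sigma)\times[7\sigma,8\sigma)$, and to its lower neighbor by the transposed bar. Each bar overlaps both cores.

Given a number $t_c\in\{0,1,2,3\}$ for each core $c$ and a bit $y_e$ for each bar $e$, define

$$F_1(v)=\max_c\,(\sigma t_c-\operatorname{dist}(v,c))_+,\qquad F_2(v)=\max_e\,(\sigma y_e-\operatorname{dist}(v,e))_+,$$

with distances in the maximum norm. Both functions change by at most 1 along an edge. Inside a cell they depend only on its own core and bars.

Each allowed tile of a cell thus determines a pair $(F_1,F_2)$ at every pixel $v$ of the cell: use its number on the core and its side bits on the bars. Add 0 or 1 to each entry so that it has the parity of the sum of the global coordinates of $v$. Append zeros if $d>2$. The resulting labels, at most four, are the *candidates* at $v$.

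Take $R=3\sigma+2$. Let $h$ vanish on candidates and equal $P=\lceil4dR^p\rceil+1$ elsewhere. Replacing a non-candidate by a candidate lowers the energy, so an optimum uses only candidates.

*Energy.* Candidates at adjacent pixels differ by an odd number in each of the first two coordinates. Every edge therefore costs at least 2. For a tiling without disagreements, these differences are also at most 2 in absolute value, so every edge costs exactly 2. A satisfiable formula thus gives minimum energy $E_0=4n(n-1)$.

In the negative case, take an optimum and assign to each pixel a tile that produces its label. Call an edge *broken* if its labels differ by at least $\sigma-1$ in some coordinate. Its cost exceeds 2 by at least $(\sigma-1)^p-1\ge(\sigma/2)^p$.

For each integer $j\in[7\sigma,8\sigma)$, the pixels with local coordinates $(j,j)$ define a tiling. Join these pixels in adjacent cells by straight paths, and suppose that one such path has no broken edge. Within each core, $F_1$ is $\sigma$ times the tile number, so the tile is constant along that part of the path. Within the bar, $F_2$ is $\sigma$ times the side bit, so that bit is constant too. Since the bar overlaps both cores, the two tiles agree.

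Thus every disagreement forces a broken edge. The paths are edge-disjoint, also for different $j$. The minimum energy is consequently at least

$$E_0+\sigma\cdot\frac{\alpha N}\Delta\Big(\frac\sigma2\Big)^p\ \ge\ E_0\Big(1+\frac{c_0\,\sigma^{p-1}}N\Big) \tag{11}$$

for a constant $c_0>0$.

*Parameters.* Given $\delta>0$, take $\sigma=N^a$ for a large constant $a$. The reduction is polynomial, and the ratio in (11) exceeds $n^{p-1-\delta}$ for large $N$.

Given instead $A>0$ and $-1\le\beta<p-1$, take $\sigma=\lceil C'N^{(1+\beta)/(p-1-\beta)}\rceil$ for a large constant $C'$. Then the ratio exceeds $1+2An^\beta$, while $n^{(p-1-\beta)/p}=\Theta(N)$. These two choices yield the two parts of the next theorem.

**Theorem 3.** *Fix $d\ge2$ and a rational $p>1$, and consider the $n\times n$ grid with prior (10). The following hold even if $R\le n$ and each data term is zero at no more than four labels and constant elsewhere.*

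1. *For every $0<\delta<p-1$, approximation within $n^{p-1-\delta}$ is NP-hard.*
2. *Under Gap-ETH, for every fixed $A>0$ and rational $-1\le\beta<p-1$, ratio $1+An^\beta$ cannot be achieved in time $2^{o(n^{(p-1-\beta)/p})}(nk)^{O(1)}$.*

For $p=2$ and any fixed ratio above 1, the optimal exponent under Gap-ETH is therefore $\Theta(\sqrt n)$.

The reduction also shows that Theorem 1 cannot be made exact unless P = NP. Take $p=d=2$ and $\sigma=4$, and add $P$ to every data term. The values are then $P$ and $2P$, so the data term is unimodal. The energies are integers of size $O(n^2)$, so a fully polynomial scheme is excluded as well.

## 5 Conclusion

On the pixel grid with unimodal data terms, convexity of the prior and a linear order of the labels are not needed to come arbitrarily close to the optimum in polynomial time. Monotonicity and doubling of the prior suffice. With arbitrary data terms, the linear order is essential. The quadratic prior is exactly solvable for scalar labels, but for two-dimensional labels it is NP-hard to approximate within $n^{1-\delta}$.

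The scheme has limitations of its own. It requires a two-dimensional grid, a fixed label dimension, and edge weights of bounded ratio. The constant in its exponent is also large, so the result establishes polynomial-time approximability and does not yet give a practical algorithm.
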